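\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}_\kappa}
\newcommand{\F}{\mathcal{F}(\mu,L,\kappa)}
\newcommand{\diag}{\operatorname{diag}}

\title{Variable metrics change the exponent of the condition number\\ in strongly convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained from a diagonal metric that is free to change at every iteration. We consider smooth strongly convex functions with condition number $Q$ whose Hessian is, at each point, within a factor $\kappa$ of some diagonal matrix. This matrix may depend on the point in an arbitrary way, and every fixed metric may still have condition number $Q$. We prove that for each $\kappa>1$ the dimension-free oracle complexity lies between two powers of $Q$ whose exponents are strictly between $0$ and $1/2$. The upper bound is attained by a deterministic scaled inertial method that uses only function values and gradients. Its exponent is $\frac12-\frac1{24\kappa-22}$, up to logarithmic factors, so it improves on the order $\sqrt Q$ of FISTA for every fixed $\kappa$. The lower bound holds for all randomized methods with a local oracle, including those which see the exact Hessian. Both exponents are of order $\kappa-1$ as $\kappa\to1$, and both tend to $1/2$ as $\kappa\to\infty$.
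\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ be $\mu$-strongly convex with $L$-Lipschitz continuous gradient, and let $Q=L/\mu$. Nesterov's method and its forward--backward versions \cite{Nesterov,BT,CP,CC} halve the objective error of the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)
\end{equation}
in $\mathcal O(\sqrt Q)$ iterations. In high dimension this order is optimal \cite{NY}, and access to the Hessian does not improve it unless further regularity is assumed \cite{AS}. In applications, and in imaging in particular, much faster convergence is often obtained from scaled steps
\begin{equation}\label{eq:scaled}
x^{(k+1)}=y^{(k)}-D_k^{-1}\nabla f(y^{(k)}),
\end{equation}
where $y^{(k)}$ is an inertial point and the diagonal matrix $D_k$ models the curvature of $f$ near $y^{(k)}$ \cite{Lanteri,BPR,RC}.

The available theory does not account for this gain. Rebegoldi and Calatroni \cite{RC} prove linear convergence of a scaled, inexact and adaptive version of FISTA. As in \cite{CV,BPR}, they require $D_{k+1}\preceq(1+\gamma_{k+1})D_k$ with $\sum_k\gamma_k<\infty$, so the metric must eventually stop changing. For metrics with spectrum in $[\eta_{inf},\eta_{sup}]$, their bound for \eqref{eq:problem} is of order $\sqrt{Q\eta_{sup}/\eta_{inf}}$ \cite[Corollary 3.4]{RC}. It is thus best for the Euclidean metric, whereas their experiments clearly favour scaling. This suggests the following question. Suppose that the premise of \eqref{eq:scaled} is true, namely that for every $x$ there is a diagonal matrix $D(x)$ with
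\begin{equation}\label{eq:premise}
D(x)\preceq\nabla^2f(x)\preceq\kappa D(x).
\end{equation}
If the metric may vary freely, can the order $\sqrt Q$ be improved? Can $Q$ be replaced by $\kappa$, up to logarithms?

Two special cases of \eqref{eq:premise} have been studied. In the first, $D(x)$ is constant but unknown. For quadratic functions a nearly optimal scaling can then be computed \cite{JLM}. For general functions, multidimensional backtracking attains the contraction factor $1-1/(\sqrt{2n}\kappa)$ \cite{Kunstner}, and online scaling attains a complexity of order $\kappa$ asymptotically \cite{Gao}. An accelerated bound with an additive overhead is reported in \cite{Tyurin}. In the second case, $D(x)$ is the Hessian of a known separable function. Bregman gradient methods then converge with factor $1-1/\kappa$ \cite{BBT,LFN}; see \cite{DTAB} for lower bounds with general kernels. These results compare $f$ with one global geometry, which \eqref{eq:premise} does not provide. Convex functions satisfying \eqref{eq:premise} with scalar matrices $D(x)$ also appear in the theory of quasiconformal maps \cite{KM}. Under \eqref{eq:premise} alone and for fixed $\kappa$, we know of no earlier dimension-free upper bound below $\sqrt Q$, and of no lower bound that grows with $Q$ and applies to all methods.

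\paragraph{Contribution and structure of the paper.}
We show that the answer to the first question is yes for every finite $\kappa$, and that the answer to the second is no for every $\kappa>1$. Define
\begin{equation}\label{eq:beta}
\beta_+(\kappa)=\frac12-\frac1{24\kappa-22},\qquad
\beta_-(\kappa)=\max_{\sigma\ge2}\ \frac{\sigma}{2(\sigma+2)}\cdot\frac{\kappa-1}{\kappa-1+24\sigma^2}.
\end{equation}
Let $\mathcal N(Q,\kappa)$ be the number of oracle calls needed, in the worst case over all dimensions, to halve the objective error under \eqref{eq:premise}. We prove that
\begin{equation}\label{eq:main}
\frac{Q^{\beta_-(\kappa)}}{48\sqrt\kappa}\ \le\ \mathcal N(Q,\kappa)\ \le\ \operatorname{poly}(\kappa,\ln Q)\cdot Q^{\beta_+(\kappa)}.
\end{equation}
The choices $\sigma=2$ and $\sigma=\max\{2,\kappa^{1/3}\}$ give
\begin{equation}\label{eq:asympt}
\max\left\{\frac{\kappa-1}{4(\kappa+95)},\ \frac12-\frac{13}{\kappa^{1/3}}\right\}\le\beta_-(\kappa),\qquad\text{while}\qquad \beta_+(\kappa)\le6(\kappa-1).
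\end{equation}
The upper bound is attained by steps of the form \eqref{eq:scaled}, with a metric that is rebuilt from gradients at each iteration. The lower bound shows that a power of $Q$ remains even when the Hessian is available and is everywhere within one percent of a diagonal matrix.

The main new tools are an interpolation inequality for approximate subgradients (Theorem \ref{thm:interp}) and a hard function built on a binary tree (Lemma \ref{lem:tree}). Other ingredients have known precedents. Adjusting each step-size according to the sign of a partial derivative is the principle of Rprop \cite{Rprop}. Multiplying all unsaturated variables by a common factor comes from positive linear programming \cite{LN,Young}. Our outer loop uses the alternative between descent and dual progress emphasized in \cite{AO}. The passage from a chain of variables to a randomized lower bound follows the scheme of \cite{WS,CDHS}.

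Section \ref{sec:prelim} contains the setting and some basic inequalities. The method and the upper bound are in Section \ref{sec:upper}, and the lower bound is in Section \ref{sec:lower}.

\section{Problem setting and preliminaries}\label{sec:prelim}

\subsection{Notations}
We use the Euclidean norm $\|\cdot\|$ and the Loewner order $\preceq$. Absolute values of vectors and inequalities between vectors are understood componentwise. For $A\subseteq\{1,\dots,n\}$, the vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere. The vector of all ones is $\mathbf 1$. For $\epsilon\ge0$, the set of $\epsilon$-subgradients of $f$ at $y$ is
\[
\partial_\epsilon f(y)=\{p:\ f(x)\ge f(y)+\langle p,x-y\rangle-\epsilon\ \text{ for all }x\}.
\]
Throughout, $\kappa>1$. We denote by $\C$ the set of symmetric matrices $H$, of any size, such that $D\preceq H\preceq\kappa D$ for some diagonal $D\succeq0$.

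\subsection{Problem formulation and preliminary results}

\begin{definition}
For $0<\mu\le L$, the class $\F$ consists of the functions $f\in C^2(\R^n)$ such that $\mu I\preceq\nabla^2f(x)\preceq LI$ and $\nabla^2f(x)\in\C$ for all $x$. We write $Q=L/\mu$, denote the minimizer by $x^*$, and set $f^*=f(x^*)$.
\end{definition}

A method is given $\mu,L,\kappa$ and a starting point. In the upper bound, an oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. In the lower bound we allow any \emph{local} oracle, that is, any oracle which gives the same answer at $x$ for two functions that agree near $x$.

\begin{Lemma}\label{lem:cone}
The set $\C$ contains the nonnegative diagonal matrices. It is closed under sums, nonnegative multiples and inversion of positive definite elements. If $H\in\C$, then $H\succeq\kappa^{-1}\diag(H_{ii})$, and $V^THV\in\C$ whenever the columns of $V$ have disjoint supports.
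\end{Lemma}
\begin{proof}
The defining inequalities can be added and scaled. If $H\succ0$, they give $(\kappa D)^{-1}\preceq H^{-1}\preceq\kappa(\kappa D)^{-1}$. Finally, $H_{ii}\le\kappa D_{ii}$, and $V^TDV$ is diagonal.
\end{proof}

\begin{Remark}
Condition \eqref{eq:premise} thus holds for a sum of functions, each of which has condition number at most $\kappa$ relative to its own diagonal metric or separable kernel. It does not imply that any fixed metric is useful. If $f(x)=\sum_i\varphi(x_i)$ and the range of $\varphi''$ is $[\mu,L]$, then the Hessian is always diagonal. It takes both values $\mu I$ and $LI$, so $f$ has condition number at least $Q$ in every fixed metric.
\end{Remark}

The next inequality takes the place of the scaled descent lemma. It does not involve $D(x)$.

\begin{Lemma}\label{lem:par}
Let $f\in\F$ and $\sqrt\kappa\,|d|\le|u|$. Then, for all $z$,
\[
f(z+d)+f(z-d)\le f(z+u)+f(z-u).
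\]
\end{Lemma}
\begin{proof}
Every $H\in\C$ satisfies $d^THd\le\kappa d^TDd\le u^TDu\le u^THu$. Hence the function $(a,b)\mapsto f(z+a\frac{u+d}2+b\frac{u-d}2)$ has a nonnegative mixed derivative. Integrating this derivative over $[-1,1]^2$ gives the claim.
\end{proof}

\begin{Lemma}\label{lem:sub}
Let $f\in\F$.
\begin{enumerate}[(i)]
\item If $\|p-\nabla f(y)\|^2\le2\mu\epsilon$, then $p\in\partial_\epsilon f(y)$.
\item If $p\in\partial_\epsilon f(y)$, then $\|p-\nabla f(y)\|^2\le2L\epsilon$.
\item If $p\in\partial_\epsilon f(y)$, then $\langle|p|,|y-x^*|\rangle\le\sqrt\kappa\,(\langle p,y-x^*\rangle+2\epsilon)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The supremum over $x$ of $f(y)+\langle p,x-y\rangle-f(x)$ lies between $\|p-\nabla f(y)\|^2/(2L)$ and $\|p-\nabla f(y)\|^2/(2\mu)$. This gives (i) and (ii). For (iii), apply Lemma \ref{lem:par} with $z=(y+x^*)/2$, $u=(y-x^*)/2$ and $d_i=\operatorname{sign}(p_i)|u_i|/\sqrt\kappa$. We obtain
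\[
f(y)+\langle p,d-u\rangle-\epsilon\le f(z+d)\le f(y)+f^*-f(z-d)\le f(y),
\]
that is, $\langle p,d\rangle\le\langle p,u\rangle+\epsilon$.
\end{proof}

\section{A scaled inertial method: description and convergence analysis}\label{sec:upper}

The method consists of a search for the metric (Algorithm \ref{alg:search}) inside an inertial loop (Algorithm \ref{alg:outer}). We use the parameters
\begin{equation}\label{eq:param}
M=\lceil100\sqrt\kappa\ln(eQ)\rceil,\quad K=M^6,\quad J=3M^4,\quad\tau=\frac1{3M^3},\quad\eta=\frac1{2J\sqrt\kappa},
\end{equation}
which are chosen to keep the proofs short. For $1\le j\le2J-1$, let $w_j$ be proportional to $e^{-\tau|j-J|}$, with $\sum_jw_j=1$. By symmetry, $\sum_jjw_j=J$. Since $M\ge100$ and $2\ln Q\le M/50$, we have
\begin{equation}\label{eq:param2}
8\tau^2\le\frac1K,\qquad 40Q^2w_1\le40Q^2e^{1-M}\le\frac1K,\qquad(1+\eta)^{2K}\ge e^{K\eta}\ge Q^3.
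\end{equation}

\begin{algorithm}[H]
\caption{Search for a diagonal metric at the point $y$}\label{alg:search}
\textbf{Initialization:} $h^0=-\nabla f(y)/(2JL)$ and $A_0=\{1,\dots,n\}$.

\smallskip\noindent\textsc{For $k=0,\dots,K-1$}
\begin{enumerate}
\item Call the oracle at $y+jh^k$ for $j=0,\dots,2J$.
\item Set $p^k=\frac1J\sum_{j=1}^{2J-1}jw_j\nabla f(y+jh^k)$.
\item Set $A_{k+1}=\{i\in A_k:\ p^k_ih^k_i<0\}$ and $h^{k+1}=h^k+\eta\,h^k_{A_{k+1}}$.
\end{enumerate}
\textsc{End}

\smallskip\noindent Set $p^K=\nabla f(y)-\nabla f(y)_{A_K}$ and return $p=\frac1{K+1}\sum_{k=0}^Kp^k$.
\end{algorithm}

\begin{algorithm}[H]
\caption{One stage of the scaled inertial method}\label{alg:outer}
\textbf{Input:} a point $x$ and a positive number $\Delta\ge f(x)-f^*$.

\noindent\textbf{Initialization:} $v=x$, $T=\lceil M^{54}Q^{\beta_+(\kappa)}\rceil$, $\delta=\Delta/T$ and $r=\frac12\sqrt{\delta/\mu}$.

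\smallskip\noindent\textsc{Repeat $9T$ times}
\begin{enumerate}
\item Set $y=x+(v-x)/(1+\sqrt Q)$ and call the oracle at $y$.
\item If $f(y)>f(x)+\delta$, set $p=\nabla f(y)$ and call the oracle at $y-p/L$. Otherwise compute $p$ by Algorithm \ref{alg:search}.
\item Let $z$ be a point of least value among those queried in Steps 1--2. If $f(z)\le f(x)-\delta$, replace $x$ by $z$ (\emph{descent step}). Otherwise replace $v$ by $v-rp/\|p\|$, or keep $v$ if $p=0$ (\emph{dual step}).
\end{enumerate}
\textsc{End}

\smallskip\noindent Return $x$.
\end{algorithm}

For $j\ge1$, each trial point $y+jh^k$ has the form $y-D^{-1}\nabla f(y)$ with $D$ diagonal and positive definite. No relation is imposed between the metrics of different iterations. The search enlarges the step-size of a coordinate until its partial derivative changes sign. Averaging along a ray lets it detect regions of high curvature in many coordinates at once.

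If the search finds no descent, it produces a certificate of the following kind.

\begin{definition}
A finite family of vectors \emph{brackets zero} if, for each $i$, some member has a nonnegative $i$-th component and some member has a nonpositive $i$-th component.
\end{definition}

\begin{Lemma}\label{lem:search}
Let $f\in\F$, $\delta>0$ and $f(y)\le\underline f+2\delta$. Suppose that $f>\underline f$ at all the points queried by Algorithm \ref{alg:search}. Then $\|\nabla f(y)\|^2\le4L\delta$, and $p^0,\dots,p^K$ bracket zero and belong to $\partial_\epsilon f(y)$ with $\epsilon=M^5\delta$.
\end{Lemma}
\begin{proof}
The point $y+2Jh^0=y-\nabla f(y)/L$ is queried, so the descent lemma gives $\|\nabla f(y)\|^2\le4L\delta$.

If $i\in A_K$ or $\partial_if(y)=0$, then $p^K_i=0$. Otherwise $p^k_ih^k_i\ge0$ for some $k<K$. Since $h^k_i$ and $p^K_i=\partial_if(y)$ have opposite signs, $p^k_ip^K_i\le0$. Thus the family brackets zero.

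Define
\[
S(h)=\sum_{j=1}^{2J-1}w_j\big(f(y+jh)-\underline f\big).
\]
Suppose that $S(h)\le4\delta$. By Jensen's inequality, $f(y+Jh)\le\underline f+4\delta\le f(y)+4\delta$. Strong convexity then gives
\[
\tfrac\mu2\|Jh\|^2\le4\delta+\|\nabla f(y)\|\,\|Jh\|\le4\delta+4Q\delta+\tfrac\mu4\|Jh\|^2.
\]
Hence
\begin{equation}\label{eq:hbound}
S(h)\le4\delta\quad\Longrightarrow\quad\|Jh\|^2\le32Q\delta/\mu.
\end{equation}

We show by induction that $S(h^k)\le2\delta(1+k/K)$ for $0\le k\le K$. This holds for $k=0$ because $f(y+jh^0)\le f(y)$ for $0\le j\le2J$. Assume it for some $k<K$, and write
\[
h=h^k,\qquad d=h^{k+1}-h^k,\qquad z_j=y+jh,\qquad\varphi_j=f(z_j)-\underline f>0.
\]
By $L$-smoothness and \eqref{eq:hbound}, $\varphi_0+\varphi_{2J}\le2\varphi_J+L\|Jh\|^2\le40Q^2\delta$. Therefore
\begin{equation}\label{eq:boundary}
w_1(\varphi_0+\varphi_{2J})\le\delta/K.
\end{equation}
For $1\le j\le2J-1$ we have $\sqrt\kappa\,|jd|\le|h|$. Lemma \ref{lem:par} and the bound $f(z_j-jd)\ge f(z_j)-j\langle\nabla f(z_j),d\rangle$ yield
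\[
f(z_j+jd)\le f(z_j)+j\langle\nabla f(z_j),d\rangle+(\varphi_{j+1}-2\varphi_j+\varphi_{j-1}).
\]
We multiply by $w_j$ and sum by parts, with $w_0=w_{2J}=0$. The linear terms add up to $J\langle p^k,d\rangle\le0$. Moreover, $w_{j+1}-2w_j+w_{j-1}\le(e^\tau+e^{-\tau}-2)w_j\le2\tau^2w_j$. It follows that
\[
S(h^{k+1})\le S(h)+2\tau^2S(h)+w_1(\varphi_0+\varphi_{2J})\le S(h)+2\delta/K,
\]
which completes the induction.

Keep the same notation for any $k<K$. We have $f(z_j)\ge f(y)-2\delta$ and $\langle\nabla f(z_j),h\rangle\le\varphi_{j+1}-\varphi_j\le\varphi_{j+1}$. Hence, for all $x$,
\[
f(x)\ge f(z_j)+\langle\nabla f(z_j),x-z_j\rangle\ge f(y)+\langle\nabla f(z_j),x-y\rangle-2\delta-j\varphi_{j+1}.
\]
Averaging with the weights $jw_j/J$ and using \eqref{eq:boundary}, we find that $p^k$ is a subgradient at $y$ with error at most
\[
2\delta+4J\sum_{j=1}^{2J-1}w_j\varphi_{j+1}\le2\delta+4J\big(e^\tau S(h)+w_1\varphi_{2J}\big)\le24J\delta\le\epsilon.
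\]
Finally, $Jh^K_i=-(1+\eta)^K\partial_if(y)/(2L)$ for $i\in A_K$. By \eqref{eq:param2} and \eqref{eq:hbound},
\[
\|p^K-\nabla f(y)\|^2\le4L^2Q^{-3}\cdot32Q\delta/\mu=128\mu\delta\le2\mu\epsilon.
\]
Lemma \ref{lem:sub}(i) gives $p^K\in\partial_\epsilon f(y)$.
\end{proof}

\subsection{An interpolation inequality}

If $f$ is separable and $m$ of its $\epsilon$-subgradients at $y$ bracket zero, then $f(y)-f^*\le m\epsilon$. For a general convex function we have the estimate $f(y)-f^*\le\epsilon+\langle p,y-x^*\rangle$. We show that functions in $\F$ satisfy a geometric mean of these two bounds. The proof rests on a property of random boxes with heavy-tailed sides: when the box shrinks, the decrease available in it vanishes more slowly than convexity alone would guarantee.

\begin{Lemma}\label{lem:growth}
Let $\Phi\in C^2(\R^m)$ be strongly convex with $\nabla^2\Phi\in\C$ everywhere, and let
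\[
W(s)=\Phi(0)-\min_{0\le t\le s}\Phi(t),\qquad s\ge0.
\]
Let $\lambda\in(0,1)$, and let $\Xi\in\R^m$ have independent components with $\mathbb P(\Xi_j>a)=a^{-\lambda}$ for $a\ge1$. Then
\[
\E\,W(\theta\Xi)\ge\theta^\alpha\,\E\,W(\Xi)\quad\text{for all }\theta\in(0,1],\qquad\text{where }\ \alpha=1-\frac{1-\lambda}\kappa.
\]
\end{Lemma}
\begin{proof}
We first regularize $W$. For $\nu\in(0,1]$, let $b(a)=\nu e^{-a/\nu^2}$ and
\[
\Phi_\nu(s)=\min_{t\in\R^m}\Big\{\Phi(t)+\sum_j\big(b(t_j)+b(s_j-t_j)\big)\Big\},\qquad V(s)=\Phi_\nu(0)-\Phi_\nu(s).
\]
By the implicit function theorem, the minimizer $t$ is a $C^1$ function of $s$. Hence $\Phi_\nu\in C^2$, with $\partial_j\Phi_\nu=b'(s_j-t_j)<0$ and
\[
H(s):=\nabla^2\Phi_\nu(s)=\big((\nabla^2\Phi(t)+B_1)^{-1}+B_2^{-1}\big)^{-1},
\]
where $B_1=\diag(b''(t_j))$ and $B_2=\diag(b''(s_j-t_j))$. By Lemma \ref{lem:cone}, $H(s)\in\C$. For $s\ge0$ we have $\min\Phi\le\Phi_\nu(s)\le\min_{0\le t\le s}\Phi(t)+2m\nu$. As $\nu\to0$, the minimizers and their penalties stay bounded, so every limit point of the minimizers lies in the box $[0,s]$. Thus $V\to W$ pointwise and boundedly on the nonnegative orthant, and it suffices to prove the claim for $V$.

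On the orthant $V$ is nonnegative, bounded, concave and nondecreasing. Consequently $0\le s_j\partial_jV(s)\le\sup V$. The function $G(\theta)=\E\,V(\theta\Xi)$ is therefore continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $G(0)=0$ and $G'(\theta)=\sum_j\E[\Xi_j\partial_jV(\theta\Xi)]$.

Fix $j$ and the components of $\Xi$ other than $\Xi_j$. Let $\psi(a)\ge0$ be the value of $\partial_jV(\theta\Xi)$ when $\Xi_j=a$. Since $a\psi(a)$ is bounded, integration by parts gives
\[
-\lambda\int_1^\infty a^{1-\lambda}\psi'(a)\,da=\lambda\psi(1)+(1-\lambda)\lambda\int_1^\infty a^{-\lambda}\psi(a)\,da.
\]
As $\psi'=-\theta H_{jj}$, this shows that $\theta\,\E[\Xi_j^2H_{jj}(\theta\Xi)]\ge(1-\lambda)\E[\Xi_j\partial_jV(\theta\Xi)]$. By Tonelli's theorem, $G'$ is locally absolutely continuous with $-G''(\theta)=\E[\Xi^TH(\theta\Xi)\Xi]$ almost everywhere. Lemma \ref{lem:cone} now yields
\[
-\theta G''(\theta)\ge\frac\theta\kappa\sum_j\E[\Xi_j^2H_{jj}(\theta\Xi)]\ge(1-\alpha)G'(\theta).
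\]
Hence $\theta^{1-\alpha}G'(\theta)$ is nonincreasing, so $G$ is a concave function of $\theta^\alpha$. Since $G(0)=0$, we get $G(\theta)\ge\theta^\alpha G(1)$.
\end{proof}

\begin{Theorem}\label{thm:interp}
Let $f\in\F$ and $\epsilon>0$, and suppose that $p^1,\dots,p^m\in\partial_\epsilon f(y)$ bracket zero. Set $\Sigma=\epsilon+\max_j\langle|p^j|,|y-x^*|\rangle$ and $\vartheta=2\beta_+(\kappa)<1$. Then
\[
f(y)-f^*\le2(4\kappa m^2)^3\,\epsilon^{1-\vartheta}\,\Sigma^{\vartheta}.
\]
\end{Theorem}
\begin{proof}
Let $\Delta=f(y)-f^*$, which we may assume positive. The $\epsilon$-subgradient inequality gives $\Lambda:=\Sigma/\Delta\ge1$. Let $u=x^*-y$. Assign each coordinate $i$ to an index $j$ with $p^j_iu_i\ge0$. This splits $u$ into vectors $u^j$ with disjoint supports and $\langle p^j,u^j\rangle\ge0$. We discard the indices with $u^j=0$; at most $m$ remain. By Lemma \ref{lem:cone}, we can apply Lemma \ref{lem:growth} to $\Phi(t)=f(y+\sum_jt_ju^j)$. Here $W\le\Delta$, and $W(s)=\Delta$ for $s\ge\mathbf1$. Thus $\E\,W(\theta\Xi)\ge\theta^\alpha\Delta$.

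Let $s_j$ be a largest component of $s\ge0$, and let $s_{(2)}$ be the second largest, or zero if $s$ has only one component. For $0\le t\le s$,
\[
\Phi(t)\ge\Phi(0)-\epsilon+\sum_lt_l\langle p^j,u^l\rangle\ge\Phi(0)-\epsilon-s_{(2)}\Sigma.
\]
Hence $W(s)\le\epsilon+\Delta\min\{1,\Lambda s_{(2)}\}$. A union bound over pairs gives $\mathbb P(\Xi_{(2)}>a)\le\frac12m^2a^{-2\lambda}$ for all $a>0$. For $\lambda<1/2$ and $\theta\in(0,1]$ we obtain
\begin{equation}\label{eq:theta}
\theta^\alpha\le\frac\epsilon\Delta+\int_0^1\mathbb P(\Lambda\theta\,\Xi_{(2)}>a)\,da\le\frac\epsilon\Delta+\frac{m^2}{2(1-2\lambda)}(\Lambda\theta)^{2\lambda}.
\end{equation}
Take $\lambda=2(\kappa-1)/(4\kappa-3)$. Then $1-2\lambda=1/(4\kappa-3)$ and $\alpha=2\lambda(1-\frac1{4\kappa})$. Define $\theta\in(0,1)$ by $\theta^{2\lambda}=(4\kappa m^2\Lambda^{2\lambda})^{-4\kappa}$. The last term in \eqref{eq:theta} is then at most $\theta^\alpha/2$, and so
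\[
\Delta\le2\epsilon\,\theta^{-\alpha}=2\epsilon\,(4\kappa m^2)^{4\kappa-1}\Lambda^{2\lambda(4\kappa-1)}\le2\epsilon\,(4\kappa m^2)^{4\kappa-1}(\Sigma/\Delta)^{12(\kappa-1)}.
\]
We solve for $\Delta$ and use $\frac{4\kappa-1}{12\kappa-11}\le3$ and $\frac{12(\kappa-1)}{12\kappa-11}=\vartheta$.
\end{proof}

\subsection{Convergence rates}

\begin{Theorem}\label{thm:upper}
Let $f\in\F$. Algorithm \ref{alg:outer} returns a point with $f(x)-f^*\le\Delta/2$. Consequently, for every $x^{(0)}$ and every integer $s\ge1$, a point with $f(x)-f^*\le2^{-s}(f(x^{(0)})-f^*)$ can be computed deterministically with
\[
\mathcal O\Big(M^{64}\,Q^{\frac12-\frac1{24\kappa-22}}\,(s+\ln Q)\Big)
\]
evaluations of $f$ and $\nabla f$. The implied constant is absolute. The method needs $\mathcal O(n)$ storage and $\mathcal O(n)$ further operations per evaluation.
\end{Theorem}
\begin{proof}
We claim that every dual step taken while $f(x)-f^*>\Delta/2$ satisfies
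\begin{equation}\label{eq:margin}
p\ne0\qquad\text{and}\qquad\langle p,v-x^*\rangle\ge r\|p\|.
\end{equation}
In such a step all the queried points have value above $\underline f:=f(x)-\delta$. Note also that $v-y=\sqrt Q\,(y-x)$.

Suppose first that $a:=f(y)-f(x)>\delta$, so that $p=\nabla f(y)$. The descent lemma gives $\|p\|^2\le2L(a+\delta)\le4La$. By convexity,
\[
\langle p,v-x^*\rangle\ge\langle p,v-y\rangle=\sqrt Q\,\langle p,y-x\rangle\ge\sqrt Q\,a>0.
\]
Since $\sqrt Q\,a/\sqrt{4La}=\frac12\sqrt{a/\mu}\ge r$, \eqref{eq:margin} holds.

Suppose now that $f(y)\le f(x)+\delta$. Lemma \ref{lem:search} applies, with $\epsilon=M^5\delta$ and $m=K+1\le2M^6$ vectors. Their average $p$ also belongs to $\partial_\epsilon f(y)$. By Lemma \ref{lem:sub}(ii) and the $\epsilon$-subgradient inequality,
\begin{equation}\label{eq:case2}
\|p\|\le2\sqrt{L\delta}+\sqrt{2L\epsilon}\le2\sqrt{L\epsilon},\qquad
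\langle p,v-y\rangle\ge\sqrt Q\,(f(y)-f(x)-\epsilon)\ge-2\sqrt Q\,\epsilon.
\end{equation}
Assume that $\langle p,y-x^*\rangle<3\sqrt Q\,\epsilon$. Summing Lemma \ref{lem:sub}(iii) over $p^0,\dots,p^K$, we can bound the quantity $\Sigma$ of Theorem \ref{thm:interp} by
\[
\Sigma\le\epsilon+\sqrt\kappa\,m\,(\langle p,y-x^*\rangle+2\epsilon)\le6\sqrt\kappa\,m\sqrt Q\,\epsilon\le M^7\sqrt Q\,\epsilon.
\]
As $2(4\kappa m^2)^3\le M^{42}/4$, that theorem gives
\[
f(x)-f^*<f(y)-f^*+\delta\le\tfrac14M^{54}Q^{\beta_+(\kappa)}\delta+\delta\le\Delta/2,
\]
a contradiction. Hence $\langle p,y-x^*\rangle\ge3\sqrt Q\,\epsilon$. By \eqref{eq:case2}, $\langle p,v-x^*\rangle\ge\sqrt Q\,\epsilon$ and $r\|p\|\le\sqrt{Q\delta\epsilon}\le\sqrt Q\,\epsilon$. This proves \eqref{eq:margin}.

The value $f(x)$ never increases. Suppose that it exceeds $f^*+\Delta/2$ at the end of the stage. Then fewer than $T/2$ descent steps were taken. By \eqref{eq:margin}, each dual step decreases $\|v-x^*\|^2$ by at least $r^2=\delta/(4\mu)$. Initially $\|v-x^*\|^2\le2\Delta/\mu$, so at most $8T$ dual steps were taken. This is impossible, because the stage has $9T$ iterations.

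Each iteration makes $\mathcal O(KJ)=\mathcal O(M^{10})$ calls. If $x^{(0)}\ne x^*$, we start from $\Delta=\|\nabla f(x^{(0)})\|^2/(2\mu)$, which lies between $f(x^{(0)})-f^*$ and $Q(f(x^{(0)})-f^*)$. We halve $\Delta$ after each stage, so that $s+\lceil\log_2Q\rceil$ stages suffice. The averages and the best trial point can be accumulated on the fly.
\end{proof}

\section{A lower bound for all local methods}\label{sec:lower}

We now show that no rule for choosing the metric, and no other use of local information, removes the polynomial dependence on $Q$.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $Q^{\beta_-(\kappa)}\ge48\sqrt\kappa$ and $n\ge C\big(\frac\kappa{\kappa-1}\big)^2Q^4$. For every randomized method making at most $Q^{\beta_-(\kappa)}/(48\sqrt\kappa)$ calls to a local oracle, there is $f\in\F$ on $\R^n$ such that the output $x$ satisfies
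\[
f(x)-f^*>\tfrac12\,(f(0)-f^*)
\]
with probability at least $1/2$.
\end{Theorem}

The hard function is a concave power of a smoothed minimum, up to sign, and its variables can only be discovered one at a time. We arrange them on a binary tree. The curvature estimate below is then preserved exactly from one level to the next, while the number of variables doubles.

Let $\sigma\ge2$ attain the maximum in \eqref{eq:beta}, and set
\[
c=\frac1\sigma,\qquad b_0=\frac1{2\sigma+1},\qquad q=24\sigma^2,\qquad\gamma=\frac{\kappa-1}{\kappa-1+q}.
\]
Thus $\beta_-(\kappa)=\sigma\gamma/(2(\sigma+2))$. We call a $C^2$ function $\phi:[b_0,\infty)^N\to[b_0,\infty)$ \emph{admissible} if it is nondecreasing in each variable and
\begin{equation}\label{eq:adm}
0\preceq-\nabla^2\phi(u)\preceq q\left(\diag\Big(\frac{\partial_i\phi(u)}{u_i}\Big)-\frac{\nabla\phi(u)\nabla\phi(u)^T}{\phi(u)}\right).
\end{equation}
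The following function is placed at each node of the tree. It is constructed in Appendix \ref{app}.

\begin{Lemma}\label{lem:gate}
There is an admissible function $g(A,B)$, with partial derivatives at most $1/2$, such that:
\begin{enumerate}[(i)]
\item $g(A,B)$ does not depend on $B$ when $A\le1$;
\item $g(A,B)\le1$ when $\min\{A,B\}\le1$;
\item $g(A,A)\ge2^{-(\sigma+2)/\sigma}A$.
\end{enumerate}
\end{Lemma}

For $N$ a power of two, define $\phi_N$ by $\phi_1(u_1)=u_1$ and
\[
\phi_{2N}(u_1,\dots,u_{2N})=g\big(\phi_N(u_1,\dots,u_N),\ \phi_N(u_{N+1},\dots,u_{2N})\big).
\]

\begin{Lemma}\label{lem:tree}
The function $\phi_N$ is admissible, $\partial_i\phi_N\le1/N$, and $\phi_N(U\mathbf1)\ge UN^{-(\sigma+2)/\sigma}$ for $U\ge b_0$. On the set $\{u_k\le1\}$, we have $\phi_N\le1$ and $\phi_N$ does not depend on $u_{k+1},\dots,u_N$.
\end{Lemma}
\begin{proof}
The claims are clear for $N=1$. For the induction step write $\phi=g(A,B)$, and let primes denote derivatives in a direction $d$. Then
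\[
\phi''=(A',B')\,\nabla^2g\,(A',B')^T+g_AA''+g_BB''\le0.
\]
Applying \eqref{eq:adm} to $g$, $A$ and $B$, we get
\begin{align*}
-\frac{\phi''}q&\le g_A\frac{A'^2}A+g_B\frac{B'^2}B-\frac{\phi'^2}\phi
+g_A\Big(\sum_i\frac{\partial_iA}{u_i}d_i^2-\frac{A'^2}A\Big)+g_B\Big(\sum_i\frac{\partial_iB}{u_i}d_i^2-\frac{B'^2}B\Big)\\
&=\sum_i\frac{\partial_i\phi}{u_i}d_i^2-\frac{\phi'^2}\phi.
\end{align*}
So $\phi$ is admissible. The bounds on $\partial_i\phi$ and $\phi(U\mathbf1)$ follow from the chain rule and Lemma \ref{lem:gate}(iii).

Let $u_k\le1$. If $u_k$ is a variable of $A$, then $A\le1$ and $A$ does not depend on later variables, so we conclude by Lemma \ref{lem:gate}(i)--(ii). If $u_k$ is a variable of $B$, then $B\le1$ and neither $A$ nor $B$ depends on later variables, so we conclude by Lemma \ref{lem:gate}(ii).
\end{proof}

A concave change of each variable now supplies the diagonal part of the Hessian. Let $\ell\in C^2(\R)$ equal $1/4$ on $(-\infty,-3/2]$, with $\ell''$ the symmetric hat function of height $4/3$ supported on $[-3/2,-1]$. Then $\ell$ is convex, $\ell\ge1/4$, $0\le\ell'\le1/3$, and $\ell(t)=(t+2)/3$ for $t\ge-1$. Set $\psi=\ell^\gamma\ge1/4>b_0$ and
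\[
f_0(t)=-\phi_N(\psi(t_1),\dots,\psi(t_N))+\frac4N\sum_{i=1}^N\Big(\ell(t_i)-\frac{t_i+2}3\Big),\qquad t\in\R^N.
\]
Each term of the sum is nonnegative and vanishes for $t_i\ge-1$.

\begin{Lemma}\label{lem:f0}
For every $t$ there is a diagonal matrix $D$ with $0\preceq D\preceq\frac6NI$ and $D\preceq\nabla^2f_0(t)\preceq\kappa D$. Moreover, $\|\nabla f_0\|\le3$ and $-1\le f_0(0)<0$. If $|t_l|<1$ for all $l\ge k$, where $k\le N$, then
\begin{equation}\label{eq:chain}
f_0(t)=f_0(t_1,\dots,t_k,0,\dots,0)\ge-1.
\end{equation}
\end{Lemma}
\begin{proof}
We have $\psi''=\gamma\ell^{\gamma-1}\ell''-\frac{1-\gamma}\gamma\psi'^2/\psi$. With $P=\diag(\psi'(t_i))$, this gives $\nabla^2f_0=D+P(-\nabla^2\phi_N)P$, where
\[
D_{ii}=\frac{1-\gamma}\gamma\,\partial_i\phi_N\,\frac{\psi'^2}\psi+\Big(\frac4N-\gamma\ell^{\gamma-1}\partial_i\phi_N\Big)\ell''
\]
and the functions of one variable are evaluated at $t_i$. Since $0\le\partial_i\phi_N\le1/N$, the first term lies in $[0,\frac4{9N}]$ and the second in $[0,\frac{16}{3N}]$. By \eqref{eq:adm},
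\[
0\preceq P(-\nabla^2\phi_N)P\preceq q\,\diag\Big(\partial_i\phi_N\frac{\psi'^2}\psi\Big)\preceq\frac{q\gamma}{1-\gamma}D=(\kappa-1)D.
\]
Also, $0\le\psi'\le4/3$ gives $|\partial_if_0|\le3/N$. The remaining claims follow from Lemma \ref{lem:tree}, because $\psi\le1$ on $(-\infty,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\beta=\beta_-(\kappa)$. Let $N$ be the largest power of two not exceeding $Q^\beta/(24\sqrt\kappa)$, so that the method makes at most $N-1$ calls. Set
\[
U=3N^{(\sigma+2)/\sigma},\qquad t_*=3U^{1/\gamma},\qquad\nu=\frac2{Nt_*^2}.
\]
Since $\beta\le\gamma/2\le1/2$, we have $(7\kappa t_*^2)^\beta=(63\kappa)^\beta9^{\beta/\gamma}N\le24\sqrt\kappa N$. Hence $7\kappa t_*^2\le Q$.

\emph{The function.} Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $R\ge1$, let $\chi(x)=\chi_0(\|x\|/R)$. Given distinct indices $i_1,\dots,i_N$, define
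\[
f(x)=\chi(x)\,F(x)+\frac\nu2\|x\|^2,\qquad F(x)=f_0(x_{i_1},\dots,x_{i_N}).
\]
Then $\nabla^2f=\chi\nabla^2F+\nu I+Z$, where $Z=\nabla\chi\nabla F^T+\nabla F\nabla\chi^T+F\nabla^2\chi$. On the support of $\chi$ we have $\|\nabla F\|\le3$ and $|F|\le4R$. Hence $\|Z\|\le C_0/R$ for an absolute constant $C_0\ge2$. Choose
\[
R=\frac{C_0}{\rho\nu},\qquad\text{where }\ \rho=\frac{\kappa-1}{2\kappa}<\frac12.
\]
Let $D$ be the matrix of Lemma \ref{lem:f0}, placed on the coordinates $i_1,\dots,i_N$ and extended by zero. Then
\[
\chi D+(1-\rho)\nu I\preceq\nabla^2f\preceq\kappa\chi D+(1+\rho)\nu I.
\]
As $1+\rho\le\kappa(1-\rho)$, we get $\nabla^2f\in\C$. The spectrum of $\nabla^2f$ lies in $[\frac\nu2,\frac{6\kappa}N+\frac{3\nu}2]$, and the ratio of the endpoints is $6\kappa t_*^2+3\le Q$. Therefore $(2\mu/\nu)f\in\F$. This constant factor plays no role below.

\emph{The objective error.} Let $\bar x$ equal $t_*$ on $i_1,\dots,i_N$ and zero elsewhere. Then $\|\bar x\|\le Nt_*^2\le R/2$ and $\psi(t_*)\ge U$, so $f^*\le f(\bar x)\le-3+1=-2$. If $\|x\|>R$ or $|x_{i_N}|<1$, then $f(x)\ge-1$ by \eqref{eq:chain}. Since $f(0)<0$, such a point satisfies
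\begin{equation}\label{eq:fail}
f(x)-f^*\ge-\tfrac12f^*>\tfrac12(f(0)-f^*).
\end{equation}

\emph{The information available to the method.} Draw the distinct indices $i_1,\dots,i_N$ uniformly at random, and fix the random seed of the method. We may assume that it makes exactly $N-1$ calls. Consider an auxiliary run in which the $k$-th call is answered using
\[
f_k(x)=\chi(x)\,f_0(x_{i_1},\dots,x_{i_k},0,\dots,0)+\frac\nu2\|x\|^2.
\]
If this run produces answers on which the method is undefined, we let its later points be zero. Let $z^1,\dots,z^{N-1}$ be the queries and $z^N$ the output. The point $z^k$ depends only on $i_1,\dots,i_{k-1}$.

Let $\mathcal B_k$ be the event that $\|z^k\|\le R$ and $|z^k_{i_l}|\ge1$ for some $l\ge k$. A vector of norm at most $R$ has at most $R^2$ components of modulus at least one. Hence $\mathbb P(\mathcal B_k)\le NR^2/(n-N)$. Since $N\le\sqrt Q$ and $1/\nu\le NQ$, the assumption on $n$ gives $\sum_{k=1}^N\mathbb P(\mathcal B_k)\le1/2$ for a suitable $C$.

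Suppose that no $\mathcal B_k$ occurs. By \eqref{eq:chain}, $f$ and $f_k$ agree near $z^k$ for every $k$. The auxiliary run is then the actual run on $f$, and its output satisfies \eqref{eq:fail}. Averaging over the seed, we find a choice of indices for which the method fails with probability at least $1/2$.
\end{proof}

To combine the two theorems, let $\mathcal N(Q,\kappa)$ be the least number of calls with which, in every dimension, some randomized method with a local oracle halves the initial error of every $f\in\F$ with probability at least $2/3$.

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold. Moreover, let $Q\to\infty$ and let $\kappa=\kappa(Q)>1$. Then
\[
\mathcal N(Q,\kappa)=Q^{o(1)}\iff\kappa\to1,\qquad\qquad\mathcal N(Q,\kappa)=Q^{1/2+o(1)}\iff\kappa\to\infty.
\]
\end{corollary}
\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower}, together with $\mathcal N\ge1$, give \eqref{eq:main}. The quantity $\mathcal N$ is nondecreasing in $\kappa$, and $\mathcal N=\mathcal O(\sqrt Q)$ by Nesterov's method \cite{Nesterov}. Both equivalences follow by comparison with fixed values of $\kappa$, using \eqref{eq:asympt} and $\beta_+(\kappa)<1/2$.
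\end{proof}

\section{Conclusions and outlook}

A diagonal model of the Hessian that is accurate within a constant factor at every point lowers the exponent of $Q$ below $1/2$. The model does not have to be known, and nothing is required of its variation from point to point. On the other hand, the exponent is positive as soon as the model is inexact. Corollary \ref{cor:main} characterizes the regimes in which the complexity is subpolynomial in $Q$, and those in which scaling gains only a subpolynomial factor.

Our results determine the exponent up to an absolute factor, but not exactly. For large $\kappa$, its distance from $1/2$ is only known to lie between constant multiples of $\kappa^{-1}$ and $\kappa^{-1/3}$. The factor $M^{64}$ makes Theorem \ref{thm:upper} an asymptotic statement, and we make no claim about the practical performance of Algorithm \ref{alg:outer}. The lower bound also applies to the composite problems of \cite{RC}, since they include \eqref{eq:problem}. The upper bound is proved only for smooth unconstrained problems. Its extension to a nonsmooth term with inexact proximal evaluations remains open.

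\appendix
\section{Construction of the node function}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
Let $k(r)=r(1+r_+^\sigma)^{-1/\sigma}$ for $r\in\R$, where $r_+=\max\{r,0\}$. Then $k'(r)=(1+r_+^\sigma)^{-1-1/\sigma}$, so $k$ is $C^2$ and concave. For $A,B\ge b_0$, set
\[
X=A-1,\qquad r=\frac XB,\qquad H=B\,k(r),\qquad G=1+c+H,\qquad g=\frac G{2+c}.
\]
The function $H$ is the perspective of $k$, hence concave. For $A\le1$ we have $G=c+A$, which proves (i). For $A>1$, put $\xi=1/(1+r^\sigma)$ and $\zeta=1-\xi$. Then
\[
H=(X^{-\sigma}+B^{-\sigma})^{-1/\sigma},\qquad G_A=\frac{H\xi}X=\xi^{1+1/\sigma},\qquad G_B=\frac{H\zeta}B=\zeta^{1+1/\sigma}.
\]
Thus the partial derivatives of $g$ lie in $[0,1/2]$, and $g\ge c/(2+c)=b_0$. Claim (ii) follows from $H\le\min\{X,B\}$. For $A=B>1$ we have $H\ge2^{-1/\sigma}X$. Hence $G(A,A)\ge2^{-1/\sigma}A$ for all $A$, and (iii) follows from $2+c\le2^{1+1/\sigma}$.

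It remains to prove the upper bound in \eqref{eq:adm}. It is invariant under multiplication by a positive constant, so we prove it for $G$. For $A\le1$ it reads $0\le1/A-1/(c+A)$. Let $A>1$, and evaluate both quadratic forms in the direction $(Ax,By)$. Differentiating $k'$, we find that the left-hand side is
\begin{equation}\label{eq:lhs}
(\sigma+1)H\xi\zeta\Big(x-y+\frac xX\Big)^2\le2(\sigma+1)H\xi\zeta\Big((x-y)^2+\frac{x^2}{X^2}\Big).
\end{equation}
Let $a=AG_A/G$ and $b=BG_B/G$. Since $XG_A+BG_B=H$, we have $G(1-a-b)=1+c-G_A\ge c+\zeta$. The right-hand side, divided by $q$, is
\begin{align}
G\big(ax^2+by^2-(ax+by)^2\big)&=G\big(ab(x-y)^2+(1-a-b)(ax^2+by^2)\big)\nonumber\\
&\ge a\big(H\zeta(x-y)^2+(c+\zeta)x^2\big).\label{eq:rhs}
\end{align}
Since $H\xi=aXG/A$ and $2(\sigma+1)\cdot8\sigma\le q$, a comparison of \eqref{eq:lhs} and \eqref{eq:rhs} shows that it suffices to prove
\begin{equation}\label{eq:two}
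\frac{XG}{AH}\le8\sigma\qquad\text{and}\qquad\frac{G\zeta}{AX}\le8\sigma(c+\zeta).
\end{equation}
Note that $(1+c)/b_0\le\frac32(2\sigma+1)\le4\sigma$. From $X/H=(1+r^\sigma)^{1/\sigma}\le1+X/B$ we obtain
\[
\frac{XG}{AH}\le1+(1+c)\frac{1+X/B}{1+X}\le1+\frac{1+c}{b_0}\le8\sigma.
\]
Next, $G\le c+A\le(1+c)A$ gives
\[
\frac{G\zeta}{AX}\le\frac{1+c}{b_0}\cdot\frac\zeta r\le4\sigma\,\frac\zeta r.
\]
If $r\ge1/2$, then $\zeta/r\le2\zeta$. If $r<1/2$, then $\zeta/r\le r^{\sigma-1}\le2^{1-\sigma}\le c$. This proves \eqref{eq:two}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Oracle complexity of second-order methods for finite-sum problems. In \emph{ICML}, 2017.
\bibitem{BBT} H.~H. Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
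\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{BPR} S.~Bonettini, F.~Porta and V.~Ruggiero. A variable metric forward-backward method with extrapolation. \emph{SIAM J. Sci. Comput.}, 38, 2016.
\bibitem{CC} L.~Calatroni and A.~Chambolle. Backtracking strategies for accelerated descent methods with smooth composite objectives. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CP} A.~Chambolle and T.~Pock. An introduction to continuous optimization for imaging. \emph{Acta Numer.}, 25, 2016.
\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric forward-backward splitting with applications to monotone inclusions in duality. \emph{Optimization}, 63, 2014.
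\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{Gao} W.~Gao, Y.-C. Chu, Y.~Ye and M.~Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem{JLM} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
\bibitem{KM} L.~V. Kovalev and D.~Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. \emph{Illinois J. Math.}, 49, 2005.
\bibitem{Kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{Lanteri} H.~Lant\'eri, M.~Roche, O.~Cuevas and C.~Aime. A general method to devise maximum-likelihood signal restoration multiplicative algorithms with non-negativity constraints. \emph{Signal Process.}, 81, 2001.
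\bibitem{LFN} H.~Lu, R.~M. Freund and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{LN} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. In \emph{STOC}, 1993.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{RC} S.~Rebegoldi and L.~Calatroni. Scaled, inexact and adaptive generalized FISTA for strongly convex optimization. arXiv:2101.03915, 2021.
\bibitem{Rprop} M.~Riedmiller and H.~Braun. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. In \emph{IEEE International Conference on Neural Networks}, 1993.
\bibitem{Tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov and I.~Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
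\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{Young} N.~E. Young. Sequential and parallel algorithms for mixed packing and covering. In \emph{FOCS}, 2001.
\end{thebibliography}

\end{document}
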